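# A NECESSARY AND SUFFICIENT CONDITION FOR THE STABILITY OF THE GIBBS SAMPLER IN LINEAR HIERARCHICAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when the centred and non-centred Gibbs samplers for a two-level location model are geometrically ergodic. The criterion compares local averages of one error density with local averages of the convolution of the two. For a single random effect it holds in every dimension and for all continuous, bounded, positive error densities, with no condition on symmetry, moments or the form of the tails. For scalar symmetric unimodal random effects, the same criterion applies to any number of groups. We also characterise uniform ergodicity when the random effects are subexponential or log-concave and the observation error is arbitrary. For latent Gaussian models with any likelihood, we identify the relaxation time up to a logarithmic factor, which cannot be removed.

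## 1. Introduction

Hierarchical models link data $Y$ to a parameter $\Theta$ through a latent variable $X$. Their posterior distributions are routinely explored by a Gibbs sampler which updates $X$ and $\Theta$ in turn. The reliability of this algorithm depends on how quickly it returns from the tails, and hence on the error distributions and the parametrisation.

Papaspiliopoulos and Roberts [14] studied this dependence in the model

$$Y=X+Z_1,\qquad X=\Theta+Z_2. \tag{1}$$

For symmetric errors they gave separate sufficient conditions for uniform ergodicity, for geometric ergodicity and for its failure. Their main theorem classifies the sixteen models in which each error is Cauchy, double exponential, Gaussian or light-tailed exponential power. The sufficient conditions do not exhaust the possibilities, and the extension to several random effects is stated there without proof.

Later work has treated richer designs with errors from special families. Geometric ergodicity has been established for Gaussian mixed models [17] and for various normal variance mixtures [4, 7]. Mixing times with many groups have been studied under a data-generating model [3]. For Gaussian $Z_2$, a Poincaré inequality for $Z_1$ is sufficient for geometric convergence [6, 10]. To our knowledge, no necessary and sufficient condition on general error densities has been given, even for (1).

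In this paper we give one. Apart from a truncation which can usually be omitted, it says that the centred sampler is geometrically ergodic if and only if, for some $a,b>0$,

$$\liminf_{|x|\to\infty}\ \frac{b^{-d}\,\mathbf P(|Z_1+Z_2-x|\le b)}{a^{-d}\,\mathbf P(|Z_1-x|\le a)}>1, \tag{2}$$

where $d$ is the dimension. Thus adding the hidden error must make the observation error denser, by a fixed factor, throughout its tails.

Section 2 specifies the models and gives two motivating examples. Section 3 contains the main results, Theorems 3.2 and 3.3, and derives from them an extension of the classification in [14]. Section 4 treats latent Gaussian models and Section 5 discusses the scope of the results. All proofs are in Section 6. They use Dirichlet forms and do not require drift functions.

## 2. Models, parametrisations and motivation

### 2.1. Linear hierarchical models

We consider

$$Y_i=X_i+Z_{1i},\qquad X_i=\Theta+Z_{2i},\qquad i=1,\dots,m, \tag{3}$$

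with all variables in $\mathbb R^d$ and a flat prior on $\Theta$. The errors are independent. The observation errors $Z_{1i}$ have density $f_1$ and the hidden errors $Z_{2i}$ have density $f_2$. **Throughout, $f_1$ and $f_2$ are continuous, bounded and everywhere positive.** These are the standing assumptions of [14], without symmetry. We write $p=f_1*f_2$.

### 2.2. Gibbs sampling and parametrisations

The centred sampler $\mathcal P_0$ alternates between $X=(X_1,\dots,X_m)$ and $\Theta$. The non-centred sampler $\mathcal P_1$ uses $\tilde X_i=X_i-\Theta$ in place of $X_i$. The substitution $X_i'=y_i-\tilde X_i$ turns $\mathcal P_1$ into $\mathcal P_0$ with $f_1$ and $f_2$ interchanged. Every result about (3) is therefore stated for $\mathcal P_0$, and holds for $\mathcal P_1$ after this interchange.

### 2.3. Two motivating examples

In the sixteen models of [14], lightening the tails of $Z_1$ never destroys the geometric ergodicity of $\mathcal P_0$, and at least one parametrisation is always geometrically ergodic. Neither property holds in general, even for symmetric unimodal errors.

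First, let $f_2$ be Gaussian and let $f_1(x)\propto e^{-\psi(|x|)}$, where $\psi$ is continuous, constant on each interval $[2^n,2^n+n]$, $n\ge1$, and has slope $2$ elsewhere. The tails of $f_1$ are lighter than those of the standard double exponential density, for which $\mathcal P_0$ is geometrically ergodic. For this $f_1$ it is not.

Second, let

$$f_1(x)\propto e^{-2t+t^{1/3}\sin t^{1/3}},\qquad f_2(x)\propto e^{-2t-t^{1/3}\sin t^{1/3}},\qquad t=\log(e+|x|).$$

Both densities vary regularly with the index of the Cauchy density. For two Cauchy errors both samplers are uniformly ergodic, but here neither is geometrically ergodic. Both examples are verified in Remark 2.

## 3. Convergence of the Gibbs sampler for linear hierarchical models

We write $\pi$ for the posterior distribution and for its joint, marginal and conditional densities. Probabilities and expectations involving $X$ and $\Theta$ are posterior ones. The chain $\{\Theta_n\}$ is reversible. It is *geometrically ergodic* if, for some $r<1$ and some finite function $C(\cdot)$,

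$$\|\mathcal L(\Theta_n\mid\Theta_0=\theta)-\pi\|_{TV}\le C(\theta)r^n\qquad\text{for all }\theta,n.$$

It is *uniformly ergodic* if $C(\cdot)$ can be chosen bounded. Its *spectral gap* is

$$\gamma=\inf_g\frac{\mathbf E\operatorname{Var}\{g(\Theta)\mid X\}}{\operatorname{Var}g(\Theta)},$$

where $g$ ranges over the non-constant elements of $L^2(\pi)$.

### 3.1. Known results

The number $1-\gamma$ is the squared maximal correlation of $X$ and $\Theta$ [1, 12]. For $m=1$ this is the squared maximal correlation of $Z_1$ and $Z_1+Z_2$, which is $1/2$ for identically distributed scalar errors [5, 8].

In [14], model (1) is called *robust in data* if $\mathcal L(\tilde X\mid\Theta=\theta)\to\mathcal L(Z_2)$ as $|\theta|\to\infty$. Theorem 3.4 there shows that this prevents geometric ergodicity of $\mathcal P_0$. Theorems 3.3 and 3.5 there give sufficient conditions for uniform and geometric ergodicity, and Theorem 3.6 classifies the sixteen models.

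### 3.2. General theory

Let $B_r(x)$ be the closed ball of radius $r$ about $x$, let $|B_r|$ be its volume, and let $A_ru(x)$ be the average of a function $u$ over it.

**Definition 3.1.** We say that $f_2$ *thickens* $f_1$ if there are $a,b,M\in(0,\infty)$ such that

$$\liminf_{|x|\to\infty}\ \frac1{|B_b|}\int_{B_b(x)}\min\left\{\frac{p(s)}{A_af_1(x)},\,M\right\}ds>1. \tag{4}$$

The truncation discounts narrow spikes of $p$, which a nearby chain is unlikely to hit. Without it, (4) is exactly (2).

**Theorem 3.2.** *Let $m=1$ and $d\ge1$.*

1. *$\mathcal P_0$ is geometrically ergodic if and only if $f_2$ thickens $f_1$.*
2. *Suppose that at least one of $f_1,f_2$ is a non-increasing function of $|x|$, or has a uniformly continuous logarithm. Then $\mathcal P_0$ is geometrically ergodic if and only if (2) holds for some $a,b>0$.*

The proof uses the posterior independence of $X$ and $\Theta-X$. This is lost when $m>1$, but for unimodal random effects the criterion is unchanged.

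**Theorem 3.3.** *Let $d=1$ and let $f_2$ be symmetric and unimodal. For every $f_1$, every $m\ge1$ and all data $y_1,\dots,y_m$, the sampler $\mathcal P_0$ is geometrically ergodic if and only if (2) holds for some $a,b>0$.*

In particular, geometric ergodicity depends neither on the number of groups nor on the data.

### 3.3. Characterising stability by the tails of the errors

A density $f$ is *long-tailed* if $f(x+t)/f(x)\to1$ as $|x|\to\infty$, locally uniformly in $t$. We call a symmetric unimodal density on $\mathbb R$ *subexponential* if it is long-tailed and

$$\eta(\ell):=\sup_{x\ge2\ell}\frac1{f(x)}\int_\ell^{x-\ell}f(z)f(x-z)\,dz\longrightarrow0\qquad(\ell\to\infty).$$

Student densities are subexponential. Densities proportional to $e^{-|x|^\beta}$ are subexponential for $0<\beta<1$ and log-concave for $\beta\ge1$.

**Theorem 3.4.** *Let $d=1$, let $f_2$ be symmetric, and let $f_1$, $m$ and the data be arbitrary. The conditions in the following table are necessary and sufficient.*

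| $f_2$ | $\mathcal P_0$ geometrically ergodic | $\mathcal P_0$ uniformly ergodic |
|---|---|---|
| subexponential | $\sup_x A_1f_1(x)/f_2(x)<\infty$ | the same condition |
| log-concave | $\limsup_{\lvert x\rvert\to\infty}p(x+L\operatorname{sgn}x)/p(x)<1$ for some $L>0$ | $\lambda<\infty$ and $\mathbf Ee^{\lambda\lvert Z_1\rvert}<\infty$ |

*Here $Z_1\sim f_1$ and $\lambda=\lim_{x\to\infty}-x^{-1}\log f_2(x)\in(0,\infty]$.*

We can also leave the hidden error arbitrary.

**Proposition 3.5.** *Assume that $m=1$, or that the hypotheses of Theorem 3.3 hold.*

1. *If $f_1$ is log-concave, then $\mathcal P_0$ is geometrically ergodic.*
2. *If $f_1$ is long-tailed, then $\mathcal P_0$ is geometrically ergodic if and only if $\liminf_{|x|\to\infty}p(x)/f_1(x)>1$.*

*Remark 1.* Theorem 3.4 contains every entry of both tables in [14, Theorem 3.6], and proves them for all $m$. For example, with two double exponential errors $\mathcal P_0$ is always geometrically ergodic, and it is uniformly ergodic exactly when $Z_1$ has the strictly smaller scale.

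*Remark 2.* In the first example of Section 2.3, $\log f_1$ is Lipschitz, so $p/f_1$ lies between two positive constants. Hence $p$ varies by a bounded factor on arbitrarily long intervals, and the condition for log-concave $f_2$ fails. In the second example both densities are long-tailed, unimodal and satisfy $f(x/2)\le Cf(x)$, so they are subexponential. Neither $f_1/f_2$ nor $f_2/f_1$ is bounded, so neither sampler is geometrically ergodic.

*Remark 3.* In (1), the density of $\tilde X$ given $\Theta=\theta$ is $f_2(z)f_1(y-\theta-z)/p(y-\theta)$. For long-tailed $f_1$, Proposition 3.5 therefore says that geometric ergodicity fails exactly when robustness in data holds along some sequence $|\theta_n|\to\infty$. This is a converse to [14, Theorem 3.4].

*Remark 4.* In the setting of Theorem 3.3, suppose that group $i$ has several observations $y_{ij}$. Let $h_i(x)\propto\prod_jf_1(x+y_{ij})$, normalised to be a density. The proof of Theorem 3.3 shows that $\mathcal P_0$ is geometrically ergodic whenever (2) holds with each $h_i$ in place of $f_1$.

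## 4. Latent Gaussian process models

Let

$$X=D\Theta+\Sigma^{1/2}Z_2,$$

where $Z_2$ is standard Gaussian in $\mathbb R^N$, $\Sigma$ is known and positive definite, and $D$ is an $N\times d$ matrix of rank $d$. The prior on $\Theta$ is flat. The likelihood may be **any** function of $X$ for which the posterior is proper.

Put $W=(D^{\mathsf T}\Sigma^{-1}D)^{-1}$. Let $\kappa\in[1,\infty]$ be the Poincaré constant of the posterior of $\Theta$, that is, the least constant such that

$$\operatorname{Var}g(\Theta)\le\kappa\,\mathbf E\{\nabla g(\Theta)^{\mathsf T}W\nabla g(\Theta)\}$$

for all bounded $C^1$ functions $g$ with bounded gradient.

**Theorem 4.1.** *The sampler $\mathcal P_0$ is geometrically ergodic if and only if $\kappa<\infty$. For a universal constant $C$,*

$$\kappa\le\gamma^{-1}\le C\,d\,(d+\log\kappa)\,\kappa. \tag{5}$$

*There are models with $d=N=1$ and arbitrarily large $\kappa$ for which $\gamma^{-1}\ge c\,\kappa\log\kappa$, with $c>0$ universal.*

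The first inequality in (5) is immediate from the Gaussian Poincaré inequality. The content is the second, which does not involve the latent dimension $N$. Cauchy observation errors give polynomial posterior tails, so $\kappa=\infty$ and we recover the first part of [14, Theorem 4.1].

Given $X$, we have $\Theta\sim N(T,W)$ with $T=WD^{\mathsf T}\Sigma^{-1}X$. Thus $\mathcal P_0$ is the proximal sampler of [11] for the posterior law of $T$. If $\kappa_T$ is the corresponding Poincaré constant of that law, it is known that $\gamma^{-1}\le1+\kappa_T$ [6, 10], and that this has the right order for log-concave laws [10, Theorem 1.1]. Without log-concavity, $\kappa_T$ can be infinite while $\kappa$ is finite, for instance when $T$ is uniform on two separated bounded intervals.

## 5. Discussion

Geometric ergodicity in (1) is decided by one comparison between $f_1$ and $f_1*f_2$. The examples show that the comparison has to be local, since tail indices and exponential decay rates alone do not determine the answer. For subexponential random effects there is a dichotomy: the centred sampler is either uniformly ergodic or not geometrically ergodic.

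The results have three limitations. Uniform ergodicity is characterised only for the two classes of hidden errors in Theorem 3.4. The extension to several groups assumes scalar symmetric unimodal random effects, and with replicated observations it gives only a sufficient condition. Finally, we do not claim that the dependence on $d$ in (5) is optimal.

## 6. Proofs of main results

In (3), change the signs of $X$ and $\Theta$ and write $f=f_2$. The posterior becomes

$$\pi(\theta,x)\propto\prod_{i=1}^mh_i(x_i)f(\theta-x_i), \tag{6}$$

with $h_i=f_1(\cdot+y_i)$. For $m=1$ we translate so that $y=0$. Then $X\sim f_1$ and $\Theta-X\sim f$ are independent, and $\Theta$ has density $p$. Put $\tau(\ell)=\int_{|z|>\ell}f$.

Let $\|\cdot\|$ be the posterior $L^2$ norm. For $g\in L^2(\pi)$ set $G=G(X)=\mathbf E\{g(\Theta)\mid X\}$. If $\Theta'$ is a conditionally independent copy of $\Theta$ given $X$, then

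$$\mathcal E(g):=\mathbf E\{g(\Theta)-G\}^2=\mathbf E\{g(\Theta)-g(\Theta')\}_+^2,\qquad\|g\|^2=\|G\|^2+\mathcal E(g). \tag{7}$$

To show that $\gamma>0$, it suffices to prove $\|g\|^2\le C\mathcal E(g)$ after subtracting a suitable constant from $g$. Unnumbered constants $c,C$ may change from line to line and never depend on $g$.

**Lemma 6.1.** *Geometric ergodicity is equivalent to $\gamma>0$ in each of the following cases: $m=1$; the model of Section 4; and (6) with $d=1$, $f$ symmetric unimodal and the $h_i$ bounded positive densities.*

PROOF. A reversible, irreducible, aperiodic chain converges geometrically from almost every point if and only if its operator on mean-zero $L^2$ functions has norm less than one [15, 16]. Here the transition density is positive and the norm is $1-\gamma$. It remains to treat every starting point $\theta$ when $\gamma>0$.

The law of $X$ given $\theta$ has density $\pi(\theta\mid x)/\pi(\theta)$ with respect to the posterior of $X$. In the first two cases this is bounded in $x$. Then $\Theta_1$ has a bounded density with respect to $\pi$, and the claim follows.

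In the third case, let $\delta(z)$ be the largest $\delta\le1$ with $f(|z|+\delta)\ge f(z)/2$. Then $\pi(\theta\mid x)\le2^m/\min_i\delta(\theta-x_i)$. For $s\le1$,

$$\int_{\{\delta<s\}}f\le2\int\{f(z)-f(|z|+s)\}\,dz\le4sf(0).$$

Given $\theta$, each $\theta-X_i$ has density at most $C_\theta f$, so $\mathbf P\{\pi(\theta\mid X)>u\mid\theta\}\le C_\theta/u$. Hence the law of $\Theta_1$ is the sum of a measure with $\pi$-density at most $u/\pi(\theta)$ and a measure of mass at most $C_\theta/u$. For $r\in(1-\gamma,1)$, the distance from $\pi$ after $n$ further steps is at most $C_\theta(ur^n+1/u)$. Take $u=r^{-n/2}$. ∎

The next lemma is a weighted comparison in the spirit of the path method [9].

**Lemma 6.2.** *Let $m=1$. Suppose that a bounded measurable function $w(x,s)\ge0$ vanishes for $|x-s|>R$, and that for some $a,x_0>0$ and $\omega>1$,*

$$\int A_af_1(x)\,w(x,s)\,dx\le p(s)\quad\text{for all }s,\qquad\int w(x,s)\,ds\ge\omega^2\quad\text{for }|x|\ge x_0.$$

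*Then $\gamma>0$.*

PROOF. Normalise $g$ by $\int_{B_1(0)}g=0$. Since $f$ is bounded below on balls, for each $r$ we have

$$\mathbf E\int_{B_r(X)}\{g(s)-G\}^2ds\le C_r\,\mathcal E(g). \tag{8}$$

The normalisation gives $|B_1|G^2\le\int_{B_1(0)}\{g(s)-G\}^2ds$. Therefore

$$\mathbf E[G^2;\,|X|\le x_0+a]\le C\mathcal E(g). \tag{9}$$

Let $\xi$ be $X$ plus an independent uniform point of $B_a(0)$. Its density is $A_af_1$. The hypotheses and (8) give

$$\begin{aligned}
\mathbf E\int w(\xi,s)\,g(s)^2ds&\le\|g\|^2,\\
\mathbf E\int w(\xi,s)\{g(s)-G\}^2ds&\le C\mathcal E(g),\\
\mathbf E\int w(\xi,s)\,G^2ds&\ge\omega^2\,\mathbf E[G^2;\,|X|>x_0+a].
\end{aligned}$$

By Minkowski's inequality and (9), $\omega\|G\|\le\|g\|+C\mathcal E(g)^{1/2}$. Also $\|g\|\le\|G\|+\mathcal E(g)^{1/2}$. Hence $(\omega-1)\|g\|\le C\mathcal E(g)^{1/2}$. ∎

PROOF OF THEOREM 3.2. *1.* Define

$$w_b(x,s)=\frac{\mathbf 1\{|x-s|\le b\}}{|B_b|}\min\left\{\frac{p(s)}{A_af_1(x)},M\right\}.$$

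This weight always satisfies the first inequality of Lemma 6.2, and under (4) it satisfies the second. This proves sufficiency.

Conversely, let $\gamma>0$, and let $\rho\in(0,1)$ bound the maximal correlation of $X$ and $\Theta$. Choose $\varepsilon>0$ with $1-3\varepsilon>\rho$, and $\ell$ with $\tau(\ell)\le\varepsilon$. Choose $a$ so large that, with $b=a+\ell$,

$$\Lambda:=\{(1-3\varepsilon)/\rho\}^2(a/b)^d>1.$$

Finally choose $M$ with $2|B_b|\sup f\le\varepsilon M$.

Fix $x$ and let $F=\{s\in B_b(x):p(s)\le MA_af_1(x)\}$. If $B_b(x)\setminus F$ has volume at least $2|B_b|/M$, the average in (4) is at least $2$. Otherwise $\mathbf P\{\Theta\in B_b(x)\setminus F\mid X\}\le\varepsilon$. With $\alpha=\mathbf P\{X\in B_a(x)\}$, we then have

$$(1-2\varepsilon)\alpha\le\mathbf P\{X\in B_a(x),\,\Theta\in F\}\le\alpha\pi(F)+\rho\sqrt{\alpha\pi(F)}.$$

For large $|x|$ we have $\pi(F)\le\varepsilon$, so $\pi(F)\ge\{(1-3\varepsilon)/\rho\}^2\alpha$. The average in (4) is then at least $\Lambda$.

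*2.* Since (4) implies (2), only sufficiency needs proof. We first show that, for some $c>0$,

$$\text{for every }s,\quad p\ge c\,p(s)\ \text{ on a ball of radius }1/4\text{ contained in }B_2(s). \tag{10}$$

If $\log f_j$ is uniformly continuous, then $f_j(z-t)\ge cf_j(z)$ for all $z$ and $|t|\le1$, and (10) follows by convolution.

Suppose instead that $f_j$ is a non-increasing function of $|z|$. Cover $\mathbb R^d$ by finitely many cones $\{z:e\cdot z\ge|z|/2\}$ with $|e|=1$. For $z$ in such a cone and $t\in B_{1/4}(e)$, we have $|z-t|\le|z|$ whenever $|z|\ge4$. Hence $f_j(z-t)\ge cf_j(z)$ throughout the cone. For each $s$, one of the cones carries a fixed fraction of $p(s)=\int f_j(z)f_{3-j}(s-z)\,dz$. For that cone, $p(s-t)\ge c\,p(s)$ for all $t\in B_{1/4}(e)$. This proves (10).

Now let the ratio in (2) be at least $1+2\delta$ for large $|x|$, where $\delta>0$. The weight $w=(w_b+\delta w_{b+2})/(1+\delta)$ satisfies the first inequality of Lemma 6.2. If $p\le MA_af_1(x)$ on $B_b(x)$, then $\int w(x,s)\,ds\ge(1+2\delta)/(1+\delta)$. Otherwise (10) gives $\int w(x,s)\,ds\ge c'M$, with $c'>0$ independent of $x$ and $M$. Lemma 6.2 applies once $M>1/c'$. ∎

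For Theorems 3.3 and 3.4, let $d=1$ and let $f$ be symmetric and unimodal. We use two consequences of unimodality. First,

$$\mathbf P(\Theta>\max_iX_i+\ell\mid X)\le\tau(\ell),\qquad\mathbf P(\Theta<\min_iX_i-\ell\mid X)\le\tau(\ell). \tag{11}$$

Indeed, given $X$ and $\Theta>\max_iX_i$, the density of $\Theta-\max_iX_i$ is $f$ times a non-increasing function on $(0,\infty)$. This variable is therefore stochastically smaller than one with density $2f$ on $(0,\infty)$. The other inequality is symmetric. Second, for $\ell,L\ge0$,

$$f(z-L)\ge\frac{f(\ell+L)}{f(0)}\,f(z)\qquad\text{for }z\ge-\ell. \tag{12}$$

Let $h$ be a continuous, bounded, positive density. In the next two lemmas we write $p=h*f$ and

$$p^{(\ell)}(\theta)=\int_{-\infty}^{\theta-\ell}h(z)f(\theta-z)\,dz.$$

We say that $h$ satisfies **(D)** if there are constants $C_0,\ell_1>0$ and $\theta_0$ with the following properties.

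- **(D1)** For $\theta\ge\theta_0$, we have $\int_{\theta+\ell_1}^\infty h(z)f(\theta-z)\,dz\le p(\theta)/2$.
- **(D2)** For all $\ell\ge0$ and $\varepsilon>0$ there is $L_0\ge0$ such that
$$p(\theta+L)\le C_0\,p^{(\ell)}(\theta)+\varepsilon\,p(\theta)\qquad\text{for }\theta\ge\theta_0,\ L\ge L_0.$$

It is essential that $C_0$ does not depend on $\ell$ or $\varepsilon$. Property (D) is invariant under translations of $h$.

**Lemma 6.3.** *If every $h_i$ in (6) and every reflection $h_i(-\,\cdot)$ satisfies (D), then $\gamma>0$.*

PROOF. We may use the same constants for all these densities. Choose $\ell$ and $\varepsilon$ such that

$$2C_0^m\tau(\ell)+(C_0+\varepsilon)^m-C_0^m\le1/8,$$

and take $L$ large enough for (D2) to hold for all of them.

We have $\pi(\theta)\propto\prod_i(h_i*f)(\theta)$, and the $X_i$ are independent given $\theta$. Thus, for $\theta\ge\theta_0$,

$$\begin{aligned}
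\frac{\pi(\theta+L)}{\pi(\theta)}&\le\prod_i\{C_0\mathbf P(X_i<\theta-\ell\mid\theta)+\varepsilon\}\\
&\le C_0^m\,\mathbf P(\max_iX_i<\theta-\ell\mid\theta)+(C_0+\varepsilon)^m-C_0^m.
\end{aligned}$$

By (11) and $g^2\le2(g-G)^2+2G^2$,

$$\mathbf E[g(\Theta)^2;\,\Theta>\max_iX_i+\ell]\le2\mathcal E(g)+2\tau(\ell)\|g\|^2.$$

Consequently

$$\int_{\theta_0+L}^\infty g(\theta-L)^2\pi(\theta)\,d\theta\le C\mathcal E(g)+\|g\|^2/8. \tag{13}$$

Given $\Theta=\theta\ge\theta_0$, the event $\{\max_iX_i\le\theta+\ell_1\}$ has probability at least $2^{-m}$, by (D1). On this event, (12) gives $\pi(\theta,x)\le C\pi(\theta-L,x)$. Integrating the inequality

$$\{g(\theta)-g(\theta-L)\}^2\le2\{g(\theta)-G(x)\}^2+2\{g(\theta-L)-G(x)\}^2$$

over the event, we obtain

$$\int_{\theta_0}^\infty\{g(\theta)-g(\theta-L)\}^2\pi(\theta)\,d\theta\le C\mathcal E(g).$$

Together with (13), this yields $\int_{\theta_0+L}^\infty g^2\pi\le C\mathcal E(g)+\|g\|^2/4$. The left tail obeys the same bound.

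Let $I$ be a compact interval containing the rest of the line, and normalise $g$ by $\int_Ig=0$. Then $\int_Ig^2\le\int_I\{g-G(x)\}^2$ for each $x$. Since $\pi(\theta,x)$ is bounded below on $I\times[0,1]^m$, it follows that $\int_Ig^2\pi\le C\mathcal E(g)$. Altogether $\|g\|^2\le C\mathcal E(g)+\|g\|^2/2$. ∎

**Lemma 6.4.** *Suppose that $h_i=h(\cdot+y_i)$ in (6) and that $\gamma>0$. Then $h$ and its reflection satisfy (D).*

PROOF. By the symmetry of $f$ it suffices to treat $h$. We shall choose $r>0$ and then $H\ge1+\max_i|y_i|$. Define

$$q(s)=\int_{s-1}^{s+1}h,\qquad n(x)=\left(\int_{x-H}^{x+H}q^m\right)^{1/m},\qquad N(x)=\sup_{t\ge x}n(t)\in(0,\infty).$$

Write $[u]_x$ for the $L^m$ norm of $u$ on $[x-3H,x+3H]$. Fix $\theta_0$ with $\pi([\theta_0,\infty))\le1/2$.

*Step 1: two convolution bounds.* Let $F_r(z)=\sup\{f(z'):|z'-z|\le1,\ |z'|\ge r\}$, with $\sup\emptyset=0$. Its integral $\sigma(r)$ is positive and finite, and decreases to zero as $r\to\infty$. For $z_0\in\mathbb R$ and $r\ge0$, put

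$$u(t)=\int_{z\ge z_0,\ |t-z|\ge r}h(z)f(t-z)\,dz.$$

We claim that, for all $t$ and $x$,

$$u(t)\le\sigma(r)N(z_0),\qquad[u]_x\le2\sigma(r)N(z_0). \tag{14}$$

Indeed, $u\le\frac12q_0*F_r$, where $q_0(s)$ is the integral of $h$ over $[s-1,s+1]\cap[z_0,\infty)$. Since $\int_t^{t+1}h\le n(t)$, we have $q_0\le2N(z_0)$, which gives the first bound. Also $q_0\le q\mathbf 1_{[z_0-1,\infty)}$, so $q_0$ has $L^m$ norm at most $N(z_0)$ on every interval of length $2H$. Its norm on intervals of length $6H$ is then at most $3N(z_0)$, and Minkowski's inequality gives the second bound.

*Step 2: a test function.* Let $x\ge\theta_0+3H$. Let $g$ equal $1$ on $[x-H,x+H]$, vanish outside $[x-2H,x+2H]$, and be linear in between. Its support has probability at most $1/2$, and $p(\theta+y_i)\ge f(1+|y_i|)q(\theta)$. Hence

$$\mathcal E(g)\ge\gamma\|g\|^2/2\ge c\,n(x)^m,$$

with $c$ independent of $H$.

For an upper bound we use the second expression in (7), to which only the event $|\Theta-x|\le2H$ contributes. If $|X_i-\Theta|<r$ for all $i$, the conditional density of $\Theta'$ is at most $f(0)^{m-1}f(2r+1)^{-m}f(\cdot-X_1)$. In that case the conditional expectation of $\{g(\Theta)-g(\Theta')\}^2$ given $(X,\Theta)$ is at most

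$$e(r,H)=\frac{f(0)^{m-1}}{f(2r+1)^m}\int\min\{1,(r+|z|)^2/H^2\}f(z)\,dz.$$

For fixed $r$, this tends to zero as $H\to\infty$. If $|X_i-\Theta|\ge r$ for some $i$, we bound the square by $1$.

Put $v_r(t)=\int_{|t-z|\ge r}h(z)f(t-z)\,dz$. Hölder's inequality gives

$$\mathbf P(|\Theta-x|\le2H)\le C[p]_x^m,\qquad\mathbf P(|\Theta-x|\le2H,\ |X_i-\Theta|\ge r)\le C[p]_x^{m-1}[v_r]_x.$$

Therefore, with $C_1$ independent of $x$, $r$ and $H$,

$$n(x)^m\le C_1\left\{e(r,H)[p]_x^m+[p]_x^{m-1}[v_r]_x\right\}. \tag{15}$$

*Step 3: a recursive inequality.* Fix $r$, and then $H$, so large that

$$C_13^m\{e(r,H)\sigma(0)^m+\sigma(0)^{m-1}\sigma(r)\}\le2^{-m}.$$

Let $\theta\ge\theta_0$, $\ell\ge0$ and $x\ge\theta+3H$. Set $S=N(\theta-\ell)$ and $U=(6H)^{1/m}p^{(\ell)}(\theta)$. By unimodality, the points $z<\theta-\ell$ contribute at most $p^{(\ell)}(\theta)$ to $p(t)$ for every $t\ge\theta$. Thus (14) gives

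$$[p]_x\le2\sigma(0)S+U,\qquad[v_r]_x\le2\sigma(r)S+U.$$

If $U\le\sigma(r)S$, then (15) yields $n(x)\le S/2$. Otherwise $n(x)\le S<U/\sigma(r)$. Taking the supremum over $x$, we get

$$N(\theta+3H)\le\max\left\{\tfrac12N(\theta-\ell),\ C_2\,p^{(\ell)}(\theta)\right\}\qquad(\theta\ge\theta_0,\ \ell\ge0), \tag{16}$$

where $C_2$ does not depend on $\theta$ or $\ell$.

*Step 4: proof of (D1).* Positivity of $f$ gives $n(t)\le C_Rp(\theta)$ for $|t-\theta|\le R$. If $N(\theta)=N(\theta+3H)$, then (16) with $\ell=0$ forces $N(\theta)\le C_2p(\theta)$. Otherwise $N(\theta)$ is the supremum of $n$ over $[\theta,\theta+3H]$. In both cases $N(\theta)\le Cp(\theta)$. Hence, for each $\ell\ge0$, there is $K_\ell$ with

$$N(\theta-\ell)\le K_\ell\,p(\theta)\qquad(\theta\ge\theta_0). \tag{17}$$

By (14), property (D1) holds as soon as $\sigma(\ell_1)K_0\le1/2$.

*Step 5: proof of (D2).* Given $\ell$ and $\varepsilon$, choose $\ell'$ with $\sigma(\ell')K_\ell\le\varepsilon$. Fix $\theta\ge\theta_0$ and put $V=p^{(\ell)}(\theta)+\varepsilon p(\theta)$. Splitting the integral at $\theta-\ell$ and using (14) and (17), we find

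$$p^{(\ell')}(t)\le p^{(\ell)}(\theta)+\sigma(\ell')N(\theta-\ell)\le V\qquad(t\ge\theta).$$

Let $R=\ell'+3H$. For $j\ge0$, apply (16) at the point $\theta+jR+\ell'$, with $\ell'$ in place of $\ell$. This gives

$$N(\theta+(j+1)R)\le\max\{\tfrac12N(\theta+jR),\,C_2V\}.$$

Choose $k$ with $2^{-k}K_0\le C_2\varepsilon$. Iteration and (17) give $N(\theta+kR)\le C_2V$. For $t\ge\theta+kR+\ell'$, a last use of (14) gives

$$p(t)\le p^{(\ell')}(t)+\sigma(0)N(t-\ell')\le\{1+\sigma(0)C_2\}V.$$

This is (D2) with $C_0=1+\sigma(0)C_2$ and $L_0=kR+\ell'$. ∎

PROOF OF THEOREM 3.3. By Lemmas 6.1, 6.3 and 6.4, geometric ergodicity is equivalent to (D) for $f_1$ and its reflection. This condition involves neither $m$ nor the data. For $m=1$ it is equivalent to (2), by part 2 of Theorem 3.2.

For Remark 4, apply Theorem 3.2 and Lemma 6.4 to each $h_i$ separately, and then apply Lemma 6.3 to all groups together. ∎

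PROOF OF THEOREM 3.4. Take $h=f_1$, so that $q=2A_1f_1\le p/f(1)$.

We begin with a sufficient condition for uniform ergodicity. Suppose that $p\le Cf$ and that $\log f$ is uniformly continuous. The conditional density $h_i(x)f(\theta-x)/p(\theta+y_i)$ of $X_i$ is then bounded below on $[0,1]$, uniformly in $\theta$. Doeblin's condition follows, and the sampler is uniformly ergodic. This is the minorisation argument of [14, Theorem 3.3].

**Subexponential hidden errors.** Here $\log f$ is uniformly continuous, so $f\le CA_1f$. If $q\le Cf$, then $p\le Cq*f\le Cf*f$. Moreover $f*f\le Cf$, because $(f*f)(x)\le2f(x-\ell)+\eta(\ell)f(x)$ for $x\ge2\ell$. The sampler is therefore uniformly ergodic.

Conversely, suppose that it is geometrically ergodic, so that (D2) holds. For $\delta>0$ put

$$K=\sup_{x\ge0}\frac{p(x)}{f(x)+\delta}<\infty.$$

Let $\ell\ge2$ and $\theta\ge2\ell$. Splitting the integral at $z=\ell$ and using $f\le CA_1f$, we get

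$$\begin{aligned}
p^{(\ell)}(\theta)&\le f(\theta-\ell)+C\int_{\ell-1}^{\theta-\ell+1}q(s)f(\theta-s)\,ds\\
&\le f(\theta-\ell)+CK\{\eta(\ell-1)f(\theta)+\tau(\ell-1)\delta\},
\end{aligned}$$

with $C$ independent of $\ell$ and $\delta$. By (D2) we can therefore fix $\ell$, $\varepsilon$ and $L$, independently of $\delta$, so that

$$p(\theta+L)\le C_0f(\theta-\ell)+\tfrac14K\{f(\theta)+\delta\}\qquad(\theta\ge\max\{\theta_0,2\ell\}).$$

For large $\theta$ we have $f(\theta)\le f(\theta-\ell)\le2f(\theta+L)$. Thus $p(x)/\{f(x)+\delta\}\le2C_0+K/2$ for $x\ge x_1$, where $x_1$ does not depend on $\delta$. It follows that $K\le\max\{4C_0,(\sup p)/f(x_1)\}$. Letting $\delta\to0$ and repeating the argument in the left tail gives $p\le Cf$. Hence $q\le Cf$.

**Log-concave hidden errors: geometric ergodicity.** Suppose that the sampler is geometrically ergodic. Log-concavity gives $f(z)f(0)\le f(\ell)f(z-\ell)$ for $z\ge\ell$, so

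$$p^{(\ell)}(\theta)\le\{f(\ell)/f(0)\}\,p(\theta-\ell).$$

By (D1) and (12), $p(\theta)\le C_\ell\,p(\theta-\ell)$ for $\theta\ge\theta_0$. Choosing $\ell$ large and then $\varepsilon$ small in (D2), we obtain $p(\theta+L)\le p(\theta-\ell)/2$ for all $\theta\ge\theta_0$ and $L\ge L_0$. Together with its reflection, this gives the stated condition.

Conversely, suppose that $p(x+L\operatorname{sgn}x)\le r\,p(x)$ for large $|x|$, where $0<r<1$. For fixed $k$ and large $|x|$,

$$\int_{x-kL-1}^{x+kL+1}p\ge r^{-k}\int_{x-1}^{x+1}p\ge2f(2)\,r^{-k}q(x).$$

Hence (2) holds with $a=1$ and $b=kL+1$ when $k$ is large.

**Log-concave hidden errors: uniform ergodicity.** If $\lambda<\infty$, then $\log f$ is $\lambda$-Lipschitz, so $p(\theta)\le f(\theta)\int e^{\lambda|z|}f_1(z)\,dz$. This proves sufficiency.

If the condition fails, then after a reflection $\int_k^\infty e^{\lambda(z-k)}h_i(z)\,dz=\infty$ for all $i$ and $k$. This includes the case $\lambda=\infty$. By concavity, $f(\theta-z)/f(\theta-k)\to e^{\lambda(z-k)}$ as $\theta\to\infty$, for $z>k$. Fatou's lemma gives

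$$\mathbf P(X_i\le k\mid\theta)\le\frac{f(\theta-k)}{(h_i*f)(\theta)}\longrightarrow0.$$

By (11), $\Theta_1\to\infty$ in probability as $\Theta_0\to\infty$. By induction the same holds for each $\Theta_n$. This excludes uniform ergodicity. ∎

PROOF OF PROPOSITION 3.5. By Theorem 3.3 we may take $m=1$.

*1.* The density $u=A_1f_1$ is log-concave, being a convolution of log-concave densities. So $u(x)\le u(0)e^{-\nu|x|}$ for some $\nu>0$ and all large $|x|$. Fix $t>0$ and put $x'=x-tx/|x|$. Concavity along the segment from $0$ to $x$ gives $u(x')\ge e^{\nu t}u(x)$ for large $|x|$. Also $p\ge c\,u(x')$ on $B_1(x')$. With $a=1$, $b=t+1$ and $M=ce^{\nu t}$, the average in (4) is at least $ce^{\nu t}(t+1)^{-d}$. This exceeds $1$ for large $t$.

*2.* Here $\log f_1$ is uniformly continuous and $A_af_1/f_1\to1$ for every $a$. Thus $\liminf p/f_1>1$ implies (2). Otherwise choose $|x_n|\to\infty$ with $p(x_n)\le\{1+o(1)\}f_1(x_n)$. For each $\ell$,

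$$\int_{|z|>\ell}f_1(x_n-z)f(z)\,dz\le\{\tau(\ell)+o(1)\}f_1(x_n).$$

Since $f_1(\cdot+t)\le C_bf_1$ for $|t|\le b$, we get $p(x_n+t)\le\{1+C_b\tau(\ell)+o(1)\}f_1(x_n)$ uniformly in such $t$. As $\ell$ is arbitrary, (2) fails for all $a,b$. ∎

PROOF OF THEOREM 4.1. After a linear change of $\Theta$ we may take $W=I$. Then $\Theta=T+B$, where $B$ is standard Gaussian and independent of $X$. Let $\phi$ be the density of $B$ and let $p$ now be the density of $\Theta$.

The Gaussian Poincaré inequality gives $\mathcal E(g)\le\mathbf E|\nabla g(\Theta)|^2$, so $\kappa\le1/\gamma$. Smooth truncations of a coordinate function show that $\kappa\ge1$. We now assume that $\kappa<\infty$ and prove the second inequality in (5). The first assertion of the theorem then follows from Lemma 6.1.

*Step 1: an auxiliary chain.* This step uses smoothing and the Cramér–Rao inequality, as in Andrieu and Power [2].

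Fix an even $C^1$ density supported on $[-1,1]$ with Fisher information at most $10$, such as the squared-cosine density. For $R\ge1$, let $V$ have independent coordinates drawn from this density and divided by $R\sqrt d$. Let $k$ be the density of $V$, and take $V$ independent of $(X,\Theta)$. Then $|V|\le1/R$, and the Fisher information in every direction is at most $J=10dR^2$. Put $\xi=\Theta+V$.

For bounded $u$, let $\bar u(s)=\mathbf Eu(s+V)$. Differentiating $k$ and applying the Cauchy–Schwarz inequality gives $|\nabla\bar u(s)|^2\le J\operatorname{Var}u(s+V)$. Hence

$$\operatorname{Var}u(\xi)=\operatorname{Var}\bar u(\Theta)+\mathbf E\operatorname{Var}\{u(\xi)\mid\Theta\}\le(1+\kappa J)\,\mathbf E\operatorname{Var}\{u(\xi)\mid\Theta\}.$$

Draw $\Theta^*$ from $\mathcal L(\Theta\mid\xi)$, conditionally independently of $(X,\Theta)$. Since maximal correlation is symmetric,

$$\operatorname{Var}g(\Theta)\le(1+\kappa J)\,\mathbf E\{g(\Theta)-g(\Theta^*)\}_+^2. \tag{18}$$

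*Step 2: comparison with the Gibbs sampler.* Given $X$ and $\Theta=s$, the variable $\Theta^*$ has density

$$Q(s,t)=\int k(x-s)\,k(x-t)\frac{p(t)}{(k*p)(x)}\,dx,$$

which vanishes for $|s-t|>2/R$. Since $p$ is a mixture of translates of $\phi$, the function $\log p(t)+|t|^2/2$ is convex. With $v=\nabla\log p(t)$, it follows that for $|x-t|\le1/R$,

$$(k*p)(x)\ge e^{-2}\,p(t)\,e^{v\cdot(x-t)}\int k(z)e^{-v\cdot z}dz.$$

Substitution shows that $\int Q(s,t)\,ds\le e^2$ for every $t$. If $|s-T|\le R$ and $|s-t|\le2/R$, then $\phi(s-T)\le e^4\phi(t-T)$. Therefore

$$\mathbf E[\{g(\Theta^*)-G\}^2;\,|B|\le R]\le e^6\,\mathcal E(g). \tag{19}$$

*Step 3: large Gaussian steps.* Suppose that $g\ge0$ and $\pi(g>0)\le1/2$, so that $\|g\|^2\le2\operatorname{Var}g(\Theta)$. On $\{|B|\le R\}$ we insert $G$ and use (19). On $\{|B|>R\}$ we use

$$\{g(\Theta)-g(\Theta^*)\}_+^2\le g(\Theta)^2\le2\{g(\Theta)-G\}^2+2G^2$$

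and the independence of $B$ and $G$. Then (18) yields

$$\|g\|^2\le4(1+\kappa J)\left\{(1+e^6)\mathcal E(g)+\mathbf P(|B|>R)\|g\|^2\right\}.$$

We have $\mathbf P(|B|>R)\le2^{d/2}e^{-R^2/4}$. Taking $R^2=C(d+\log\kappa)$, with $C$ large and universal, makes $4(1+\kappa J)\mathbf P(|B|>R)\le1/2$. Thus

$$\|g\|^2\le C\,d\,(d+\log\kappa)\,\kappa\,\mathcal E(g).$$

For general $g$, subtract a median and apply this to $g_+$ and $g_-$. Since $\mathcal E(g_+)+\mathcal E(g_-)\le\mathcal E(g)$, this proves (5).

*Step 4: sharpness.* Let $d=N=D=\Sigma=1$. Let the posterior of $X$ be the equal mixture of $N(-L,L^{-2})$ and $N(L,L^{-2})$, with $L\ge2$. Put $s^2=1+L^{-2}$ and $l=L/s$. Then $\Theta/s$ is the equal mixture of $N(-l,1)$ and $N(l,1)$. Write $\bar\Phi$ for the standard Gaussian tail probability. The test function $g=\operatorname{sgn}$ gives

$$\gamma\le\mathbf E(\operatorname{sgn}\Theta-\operatorname{sgn}X)^2\le4\{\bar\Phi(l)+\bar\Phi(L^2)\}\le8\phi(l)/l.$$

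By Muckenhoupt's inequality [13], the Poincaré constant of a positive symmetric density $u$ is at most $4\sup_{x>0}\left(\int_x^\infty u\right)\left(\int_0^x1/u\right)$. For the density $u$ of $\Theta/s$ and $x>0$, we have $u(x)\ge\phi(x-l)/2$ and $\int_x^\infty u\le\bar\Phi(x-l)$. Hence

$$\kappa\le8s^2\left\{\int_0^l\frac1\phi+\sup_{t>0}\bar\Phi(t)\int_0^t\frac1\phi\right\}\le\frac C{l\,\phi(l)}.$$

Thus $\gamma\kappa\le C/l^2$ and $\log\kappa\le Cl^2$, which gives $\gamma^{-1}\ge c\,\kappa\log\kappa$. Finally, $\gamma\to0$ as $L\to\infty$, so $\kappa\to\infty$ by (5). ∎
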